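# Optimal Constraint-based Causal Discovery on Every Hereditary Class of Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of constraint-based causal discovery is usually measured by the number of conditional independence (CI) tests. Existing bounds treat one graph parameter at a time, each with its own algorithm. We determine the number of tests needed for every class of DAGs that is closed under induced subgraphs, up to a factor $O(p^6)$, where $p$ is the number of nodes. The answer is the expected number of random guesses needed to find a single conditional independence in the least favorable member of the class. Moreover, one algorithm, which is not told the class, is within a factor $O(p^5)$ of the best always-correct algorithm on every such class. We derive three consequences. First, every such class needs either polynomially many tests or $\Omega(2^p)$ tests, and one family of induced subgraphs decides which. Second, skeletons of clique number, degeneracy, treewidth or treedepth $k$ need $p^{k/2\pm O(1)}$ tests, half the exponent of earlier algorithms. Third, we characterize the subgraph-monotone parameters for which $f(k)\,p^{O(1)}$ tests suffice.

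## 1 Introduction

Causal relations among random variables are commonly described by a directed acyclic graph (DAG). Under the Markov and faithfulness assumptions, observational data determine this DAG up to Markov equivalence, that is, they determine its essential graph (Verma and Pearl, 1990; Andersson et al., 1997). Constraint-based methods recover the essential graph by performing CI tests.

On $p$ nodes this can take exponentially many tests, so guarantees depend on the structure of the graph. The PC algorithm uses $p^{O(\Delta)}$ tests for maximum degree $\Delta$ (Spirtes et al., 2000). Other algorithms exploit small in-degree, small clique number, or the absence of diamonds (Mokhtarian et al., 2021, 2022). Recently, Franquesa Monés et al. (2026) gave an algorithm, GAS, that uses $O(p^{s+4})$ tests, where $s$ is the size of the largest undirected clique of the essential graph. They also showed that $2^s-s-1$ tests are necessary.

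These results leave open which property of a graph makes it expensive to learn. For skeletons of treewidth $k$, for example, they place the answer somewhere between $2^k$ and $p^k$, up to polynomial factors. Nor do they say which structural assumptions permit a polynomial number of tests.

In this work we answer these questions for all *hereditary* classes, meaning classes closed under relabeling and under deleting nodes. The governing quantity is the *rarity* $\mu(\mathcal G)$ of a DAG $\mathcal G$. For each induced subgraph that is not complete, consider the expected number of random CI tests needed to see one independence. The rarity is the largest of these numbers. It gives a lower bound for a simple reason: an algorithm learns almost nothing until it sees an independence. Our main result is that this is the only obstacle. The table summarizes the outcome.

| Class of DAGs | Earlier upper bound | This paper, tight up to $p^{O(1)}$ |
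|---|---|---|
| Any hereditary class | no general characterization | largest rarity in the class |
| Clique number, degeneracy, treewidth or treedepth at most $k$ | $p^{k+O(1)}$ | $p^{k/2}$ |
| At most $h$ nodes with more than $d$ parents | $p^{h+d+O(1)}$ | $2^{h+d}$ |

The difficulty is that most independences are useless. A graph may have many that are easy to find, while the one that exposes the next v-structure is hidden in a small part of it. That part cannot simply be examined alone, since conditioning on the other nodes opens collider paths and ignoring them opens confounding paths. We show that polynomially many tests remove this difficulty. They either make progress directly, or certify that the causal order is a perfect order of the moral graph. In the second case one can list polynomially many cliques of the moral graph, one of which behaves like an induced subgraph in which every independence is useful.

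### 1.1 Related works

The closest work is that of Franquesa Monés et al. (2026), which builds on the prefix node sets of Shiragur et al. (2024). We also measure progress by prefix node sets, and we use their $2^s-s-1$ lower bound. Zhang et al. (2024) showed that a given equivalence class can be verified with $2^{O(s)}p^{O(1)}$ tests.

For maximum in-degree $d$, Mokhtarian et al. (2021) obtained $O(p^2+pd^22^d)$ tests and a nearly matching lower bound. Mokhtarian et al. (2022) obtained $O(p^2+pd^{k+1})$ tests given a bound $k$ on the clique number, and $O(p^2+pd^3)$ tests for diamond-free DAGs. The consequence for treewidth is noted by Mokhtarian et al. (2025). Our dichotomy contains both of these tractable cases and identifies all the others. Korhonen et al. (2024) study structural parameters for the undirected version of the problem.

Several ingredients have precedents. Reading ancestral information from separating sets goes back to Tian et al. (1998) and Claassen and Heskes (2011), and Lemma 2 is a form of that idea. Xie and Geng (2008) decompose the learning problem along separators of an undirected independence graph. Hiding a separating set in an almost complete graph is the idea behind the lower bounds of Mokhtarian et al. (2021) and Zhang et al. (2024). Guessing a set that contains one small set and avoids another is the random separation method of Cai et al. (2006). Our notion of optimality is in the spirit of universal optimality in distributed computing (Haeupler et al., 2021).

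### 1.2 Organization

Section 2 gives definitions, and Section 3 states the results. Section 4 presents and analyzes the algorithm. Section 5 proves the lower bound and deduces optimality. Section 6 computes the rarity of specific classes, and Section 7 discusses limitations.

## 2 Preliminaries

### 2.1 Graph definitions

Let $\mathcal G$ be a DAG on a set $V$ of $p$ nodes, and let $\mathcal G[W]$ be the subgraph induced by $W$. We write $\mathrm{Pa}$, $\mathrm{Anc}$ and $\mathrm{Des}$ for parents, ancestors and descendants. Square brackets include the argument, and $\mathrm{Pa}[v]$ is the *family* of $v$. A set $S$ is a *prefix node set* if $\mathrm{Anc}[S]=S$. A DAG is *complete* if every two nodes are adjacent. The *moral graph* of a DAG joins two nodes whenever they lie in a common family.

In an undirected graph, $\mathrm{Nb}(w)$ is the set of neighbors of $w$. A *minimal separator* of nonadjacent nodes $x,x'$ is an inclusion-minimal set whose removal leaves them in different components. It contains all their common neighbors, and each of its nodes has a neighbor in both of these components. An order of the nodes is *perfect* if the earlier neighbors of every node form a clique.

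**Fact 1** (Fulkerson and Gross, 1965; Tarjan and Yannakakis, 1984). *A graph has a perfect order if and only if it is chordal. A chordal graph on $p$ nodes has at most $p$ maximal cliques, and any ordering of any clique is the beginning of some perfect order. These cliques and orders can be computed in polynomial time.*

### 2.2 Markov equivalence classes

We assume that the distribution is Markov and faithful to $\mathcal G$ and that CI tests are exact. A test therefore reports whether $X\perp Y\mid C$ holds as a d-separation in $\mathcal G$. Our algorithm tests only single nodes $X,Y$, while our lower bounds allow sets. We abbreviate $a\perp b\mid C\setminus\{a,b\}$ to $a\perp b\mid C$.

**Fact 2** (Lauritzen, 1996, Proposition 3.25). *We have $a\perp b\mid C$ if and only if every path from $a$ to $b$ in the moral graph of $\mathcal G[\mathrm{Anc}[C\cup\{a,b\}]]$ has an interior node in $C$.*

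Two DAGs are Markov equivalent exactly when they have the same skeleton and v-structures. The essential graph $\mathcal E(\mathcal G)$ leaves an edge undirected if it takes both orientations in the equivalence class. It can be computed from any member in polynomial time (Meek, 1995). Let $s$ be the size of its largest undirected clique.

**Fact 3** (Franquesa Monés et al., 2026). *For every DAG $\mathcal G$ and every collection of fewer than $2^s-s-1$ tests, some DAG that is not Markov equivalent to $\mathcal G$ gives the same answers.*

### 2.3 Test complexity and rarity

For a class $\mathcal C$ of DAGs, let $Q_{\mathcal C}(p)$ be the least $q$ for which some randomized algorithm does the following. On every $\mathcal G\in\mathcal C$ with at most $p$ nodes, it makes at most $q$ tests and outputs $\mathcal E(\mathcal G)$ with probability at least $2/3$. The algorithm may be designed for $\mathcal C$ and may use unlimited computation.

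A *random test* $(a,b,C)$ on $n\ge2$ nodes is drawn as follows. Choose the pair $\{a,b\}$ uniformly, choose $j$ uniformly from $\{0,\dots,n-2\}$, and let $C$ be a uniform set of $j$ other nodes.

**Definition 1** (Rarity). For a DAG $\mathcal F$ that is not complete, let $\sigma(\mathcal F)>0$ be the probability that a random test is a d-separation in $\mathcal F$. The *rarity* of $\mathcal G$ is
$$\mu(\mathcal G)=\max\{1/\sigma(\mathcal F):\ \mathcal F\text{ is a non-complete induced subgraph of }\mathcal G\},$$
with $\mu(\mathcal G)=1$ if $\mathcal G$ is complete. Let $\mu_{\mathcal C}(p)$ be the largest rarity of a member of $\mathcal C$ with at most $p$ nodes.

**Lemma 1.**

(a) *Fix the pair of a random test, and let $I,O$ be disjoint sets of other nodes, of sizes $i,o$. Then*
$$\Pr[I\subseteq C,\ C\cap O=\varnothing]=\frac{1}{(i+o+1)\binom{i+o}{i}}.$$

(b) *Let $\mathcal F$ have $n$ nodes. Suppose that in some topological order a node $b$ has $i$ parents, has an earlier non-parent, and is followed by $o$ nodes. Then $1/\sigma(\mathcal F)\le n^3\binom{i+o}{i}$.*

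*Proof.* (a) Order the other $n-2$ nodes and a marker uniformly at random. The nodes before the marker have the distribution of $C$. The probability that $I$ precedes the marker and $O$ follows it is $i!\,o!/(i+o+1)!$.

(b) Let $a$ be an earlier non-parent of $b$. By Fact 2, $a\perp b\mid C$ whenever $C$ contains $\mathrm{Pa}(b)$ and no node after $b$. The pair $\{a,b\}$ is chosen with probability at least $n^{-2}$. Now apply (a). ∎

## 3 Main results

Our algorithm, *Random Ancestral Search* (RAS), is given in Section 4.3. It receives no information about the graph beyond the answers to its tests.

**Theorem 1.** *On every DAG $\mathcal G$, RAS always outputs $\mathcal E(\mathcal G)$. It takes polynomial time per test, and its expected number of tests is*
$$O\big(p^4\min\{\mu(\mathcal G),\,p^{s+3}\}+p^5\,2^s\big).$$

In particular, this bound is always within a fixed polynomial factor of the bound for GAS. The term $2^s$ is necessary by Fact 3. The next theorem shows that the rarity is necessary too, even for an algorithm that knows the graph up to its labels.

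**Theorem 2.** *Let $\mathcal F$ be a non-complete DAG on $n$ nodes. An algorithm that makes at most $q$ tests outputs the essential graph of a uniformly relabeled copy of $\mathcal F$ with probability at most $(q+1)\,n\,\sigma(\mathcal F)$.*

Together these give our central result. Its constants are absolute.

**Theorem 3.** *Let $\mathcal C$ be any hereditary class of DAGs.*

(a) *We have $\ \mu_{\mathcal C}(p)/(2p)-1\ \le\ Q_{\mathcal C}(p)\ \le\ O\big(p^5\mu_{\mathcal C}(p)\big)$.*

(b) *Suppose some algorithm is always correct on all DAGs, and makes at most $\tau$ tests in expectation on each member of $\mathcal C$ with at most $p$ nodes. Then RAS makes $O(p^5(\tau+1))$ tests in expectation on each such member.*

Theorem 3 turns questions about adaptive algorithms into questions about counting separating sets. We first use it to find all tractable classes. For $t\ge1$, a *$t$-diamond* is a DAG on nodes $v_1,\dots,v_{2t+2}$ that has all edges $v_i\to v_j$ with $i<j$, except for one edge into $v_{t+2}$.

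**Theorem 4.** *Let $\mathcal C$ be hereditary. If $\mathcal C$ contains no $t$-diamond for some $t$, then $Q_{\mathcal C}(p)=O(p^{t+7})$. Otherwise $Q_{\mathcal C}(p)\ge2^{p-3}-1$ for all $p$.*

Thus no hereditary class has intermediate complexity such as $p^{\log p}$ or $1.9^p$. Next, the standard measures of sparsity all have the same exponent, up to an additive constant.

**Theorem 5.** *Let $\kappa$ be clique number, chromatic number, degeneracy, treewidth, pathwidth, treedepth or feedback vertex number. Fix $k\ge10$, and let $\mathcal C$ consist of the DAGs whose skeleton has $\kappa\le k$. For all sufficiently large $p$,*
$$p^{k/2-5}\le Q_{\mathcal C}(p)\le p^{k/2+9},$$
*and RAS attains the upper bound in expectation.*

Since $s\le k+2$ on these classes, a bound of the form $f(s)\,p^{O(1)}$ is impossible even for very sparse graphs. A small number of nodes with arbitrarily many parents, on the other hand, costs little.

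**Theorem 6.** *Let $\mathcal C$ consist of the DAGs in which at most $h$ nodes have more than $d$ parents. On $\mathcal C$, RAS makes $O(2^{h+d}p^7)$ tests in expectation. Moreover, $Q_{\mathcal C}(p)\ge2^{h+d-2}-1$ for $p>h+d$.*

Finally, we locate the boundary between these two behaviors. Call causal discovery *fixed-parameter tractable* in a graph parameter $\kappa$ if there are a function $f$ and a constant $c$ such that, for every $k$, the DAGs whose skeleton has $\kappa\le k$ have test complexity at most $f(k)p^c$. Let $J_{r,m}$ be the graph formed by $m$ disjoint stars with $m$ leaves each, together with $r$ further nodes adjacent to all other nodes.

**Theorem 7.** *Let $\kappa$ be an integer-valued graph parameter that does not increase under taking subgraphs. Causal discovery is fixed-parameter tractable in $\kappa$ if and only if there is an $r\ge1$ such that $\kappa(J_{r,m})\to\infty$ as $m\to\infty$. In that case RAS runs in expected time $f(k)p^{O(1)}$.*

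For example, vertex cover number and genus satisfy the condition, and treewidth does not.

### 3.1 Outline of methods

**Upper bound.** RAS splits the causal order recursively. On the current block of nodes it computes a moral graph. Separating the endpoints of any edge of this graph splits the block (Lemma 2). RAS first conditions on minimal separators of the moral graph. If this separates no edge, the causal order is perfect (Lemma 3). It then samples random tests inside polynomially many cliques. If the moral graph has an edge that is absent from $\mathcal G$, one of these cliques inherits the separations of a non-complete induced subgraph (Lemmas 4 and 5). If it has no such edge, the sets being searched have at most $s$ nodes and can be exhausted (Lemma 6).

**Lower bound.** Until it sees an independence, a deterministic algorithm asks a fixed sequence of tests. Under a random relabeling, each of them is a uniformly random test of its size.

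## 4 Upper bound

Throughout this section, $S\subsetneq A$ are prefix node sets, and $B=A\setminus S$ is the current *block*. Families and descendants refer to $\mathcal G[A]$. For the analysis, fix a topological order $\prec$ of $\mathcal G[A]$ that begins with $S$.

### 4.1 Learning a prefix node set

**Definition 2** (Block graph). The *block graph* $\mathcal M$ has node set $A$. The set $S$ is a clique in $\mathcal M$. Two nodes $a,b$ that are not both in $S$ are adjacent if $a\not\perp b\mid A$, and such an edge is a *block edge*. A block edge is *false* if its endpoints are nonadjacent in $\mathcal G$. A *witness* is a true statement $a\perp b\mid C$ in which $ab$ is a block edge and $S\subseteq C\subseteq A$.

By Fact 2, every family is a clique of $\mathcal M$, and every block edge lies in a family. In particular, the moral graph of any prefix node set within $A$ is a subgraph of $\mathcal M$. The edge in a witness is necessarily false.

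**Lemma 2.** *Given a witness, $O(p^2)$ tests yield a prefix node set $T$ with $S\subsetneq T\subsetneq A$.*

*Proof.* Let the witness be $a\perp b\mid C$, and start from $T=C\cup\{a,b\}$. While some $w\in A\setminus T$ satisfies $a\perp b\mid T\cup\{w\}$, add it to $T$.

Any $w\in\mathrm{Anc}[T]\setminus T$ can be added. Indeed, it lies in $A$, and adding it enlarges the separating set without changing the moral graph in Fact 2. So the final $T$ is a prefix node set. It contains $S$ and a node of $B$. It differs from $A$ because $a\not\perp b\mid A$. ∎

The next lemma is the main structural step.

**Lemma 3.** *For each pair of nonadjacent nodes of $\mathcal M$, choose one minimal separator $R$. Suppose that no statement $a\perp b\mid S\cup R$, with $R$ a chosen separator, is a witness. Then $\prec$ is a perfect order of $\mathcal M$.*

*Proof.* Suppose a node $z$ has earlier neighbors $x,x'$ that are nonadjacent. They are not both in $S$, so $z\in B$. Their chosen separator $R$ contains $z$. Let $y$ be the last node of $R$. Then $y\in B$ and $x,x'\prec y$.

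The family of $y$ is a clique, so it cannot meet both the component of $x$ and the component of $x'$ in $\mathcal M-R$. By symmetry, assume that the component $U$ of $x$ contains no parent of $y$. Put
$$D=\mathrm{Des}[y]\cap(U\cup R),\qquad E=U\setminus D.$$
Since $y$ is last in $R$, the sets $D$ and $E$ partition $U\cup\{y\}$. Moreover $y\in D\subseteq B$ and $x\in E$. The graph $\mathcal M[U\cup\{y\}]$ is connected, so it has an edge between $D$ and $E$. This is a block edge, and hence some family meets both $D$ and $E$.

Let $c$ be the first node whose family meets both sets. As its family meets $D$, we have $c\in\mathrm{Des}[y]$. Thus $c\notin E$, and $c$ has a parent $e\in E$. It follows that $c\ne y$, by the choice of $U$, and that $c\in U\cup R$. Therefore $c\in D\setminus\{y\}\subseteq U$.

As a proper descendant of $y$, the node $c$ has a parent $d\in\mathrm{Des}[y]$. This parent lies in $U\cup R$, so $d\in D$. Since $d$ and $e$ share the child $c$, the pair $de$ is a block edge.

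We claim that $d\perp e\mid S\cup R$. All nodes of $S\cup R\cup\{d,e\}$ precede $c$, and so do their ancestors. By the choice of $c$, the moral graph in Fact 2 therefore has no edge between $D$ and $E$. This moral graph is a subgraph of $\mathcal M$. A path in it from $e$ to $d$ with no interior node in $R$ would stay in $U\cup\{d\}\subseteq D\cup E$, so it would use such an edge. The claim follows, and it gives a witness, contrary to the hypothesis. ∎

### 4.2 Reducing to an induced subgraph

Assume now that $\prec$ is perfect, so that $\mathcal M$ is chordal.

**Definition 3** (Window). A *window* is a pair $(N,K)$, where $N$ is a maximal clique of $\mathcal M$ and $\varnothing\ne K\subseteq N\cap B$, such that:

1. $K=N\setminus S$, or $K=N\setminus\mathrm{Nb}(w)$ for some $w\in A\setminus N$; and
2. every path in $\mathcal M$ from $K$ to $S$ meets $N\setminus K$.

A *window test* is a test
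$$x\perp x'\mid S\cup(N\setminus K)\cup C$$
with $(N,K)$ a window, $x\in K$, $x'\in N\setminus\{x\}$ and $C\subseteq K$.

By Fact 1 there are at most $p^2$ windows, and they can be listed in polynomial time. A window test that reports independence is a witness.

A *random window test* is drawn as follows. Choose a window $(N,K)$ and a node $u\in N$ uniformly. Draw a random test $(x,x',C)$ on $K\cup\{u\}$, and add $S\cup(N\setminus K)$ to its conditioning set. If $K\cup\{u\}$ has only one node, no test is made.

**Lemma 4.** *If $\mathcal M$ has a false edge, then there are a window $(N,K)$ and a false edge $ab$, with $a\in N$, $b\in K$ and $a\prec b$, such that:*

(i) *all of $N\setminus K$ precedes all of $K$;*

(ii) *every parent of a node of $K$ lies in $N$;*

(iii) *at most $s$ nodes of $K$ precede $b$.*

*Proof.* Choose a false edge $ab$ with $a\prec b$ and with $b$ as early as possible. Then $b\in B$. Start with the clique $N$ formed by $b$ and its earlier neighbors. While some node is adjacent to all of $N$, add the earliest such node. This ends with a maximal clique.

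The added nodes come after $b$, in increasing order. When a node $z$ is added, its earlier neighbors form a clique containing the current $N$. An earlier neighbor outside $N$ would therefore have been chosen instead of $z$. Hence $b$ and all later nodes of $N$ have their earlier neighbors in $N$.

Let $K$ be the longest final segment of $N\setminus S$ whose nodes have all their earlier neighbors in $N$. Then $b\in K$, and (i) and (ii) hold.

We check that $(N,K)$ is a window. If $K\ne N\setminus S$, the last node of $N\setminus K$ has an earlier neighbor $w\notin N$. By perfectness, $w$ is adjacent to all of $N\setminus K$. It precedes $K$ and lies outside $N$, so it has no neighbor in $K$. Thus $K=N\setminus\mathrm{Nb}(w)$, which gives condition 1.

For condition 2, suppose that $v_0,\dots,v_\ell$ is a shortest path from $K$ to $S$ avoiding $N\setminus K$. Then $v_1\notin N$, so $v_\ell\prec v_0\prec v_1$. The latest node of the path is therefore interior. Its two neighbors on the path are adjacent by perfectness, so the path is not shortest, a contradiction.

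Finally, let $K'$ be the set of nodes of $K$ before $b$. By the choice of $b$, the parents of each node of $K'$ are exactly the earlier nodes of $N$. So $K'$ is a clique of $\mathcal G$ whose nodes all have the same outside parents $N\setminus K$. Reorienting $K'$ along any order creates no cycle, by (i), and changes no v-structure. Hence $K'$ is an undirected clique of $\mathcal E(\mathcal G)$, which proves (iii). ∎

**Lemma 5.** *If $\mathcal M$ has a false edge, then a random window test is a witness with probability at least $1/\big(p^3\min\{\mu(\mathcal G),p^{s+3}\}\big)$.*

*Proof.* Take $(N,K)$ and $ab$ from Lemma 4. Put $P=N\setminus K$ and $\mathcal F=\mathcal G[K\cup\{a\}]$. This induced subgraph is not complete, so $1/\sigma(\mathcal F)\le\mu(\mathcal G)$. By (iii), $b$ has at most $s$ parents in $\mathcal F$, so Lemma 1(b) also gives $1/\sigma(\mathcal F)\le p^{s+3}$.

This window and the node $u=a$ are chosen with probability at least $p^{-3}$. It therefore suffices to prove
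$$x\perp x'\mid C\ \text{ in }\mathcal F\quad\Longrightarrow\quad x\perp x'\mid S\cup P\cup C\ \text{ in }\mathcal G.$$

We may assume $x\in K$. Let $X=\mathrm{Anc}_{\mathcal F}[C\cup\{x,x'\}]$, and let $Y$ be the set of nodes that precede all of $K$. By (i) and (ii), $X\cup Y$ is a prefix node set of $\mathcal G$ containing $S\cup P\cup C\cup\{x,x'\}$. If the conclusion fails, then by Fact 2 the moral graph of $\mathcal G[X\cup Y]$ has a path from $x$ to $x'$ with no interior node in $S\cup P\cup C$.

No node of $Y$ has a parent in $K$. So every edge of this moral graph that touches $K$ lies in the family of a node of $X\cap K$, and that family is contained in $N$. Following the path from $x$, we see that all its interior nodes lie in $K\setminus C$.

Each edge of the path thus joins two nodes of $\mathcal F$ in the family of a node of $X$. The path is therefore present in the moral graph of $\mathcal F[X]$. By Fact 2, $x\not\perp x'\mid C$ in $\mathcal F$. ∎

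The next lemma treats blocks that need no further splitting.

**Lemma 6.** *Suppose that $\mathcal M$ has no false edge.*

(a) *Orienting the block edges along any perfect order of $\mathcal M$ that begins with $S$, and keeping all other edges of $\mathcal G$, gives a DAG Markov equivalent to $\mathcal G$.*

(b) *Every window $(N,K)$ has $|K|\le s$.*

*Proof.* (a) Only edges inside $B$ can change direction. The result is acyclic because $S$ and $A$ are prefix node sets, and it has the same skeleton. Nodes outside $B$ keep their parents, and nodes in $B$ keep their parents in $S$.

Both before and after the change, the parents of a node of $B$ form a clique of $\mathcal M$. As no edge is false, two of them can be nonadjacent in $\mathcal G$ only if both lie in $S$. So the v-structures are unchanged.

(b) Put $P=N\setminus K$, and let $U$ be the component of $\mathcal M-P$ containing $K$. By condition 2, $U\cap S=\varnothing$. Fix any ordering of $K$. By Fact 1, choose a perfect order of $\mathcal M-U$ beginning with $S$. Choose also a perfect order of $\mathcal M[P\cup U]$ that begins with $P$ and continues with the fixed ordering of $K$.

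Append the nodes of $U$, arranged as in the second order, to the first order. All neighbors of $U$ lie in $P\cup U$, so the result is a perfect order of $\mathcal M$. By (a), every ordering of $K$ occurs in the equivalence class of $\mathcal G$. Thus $K$ is an undirected clique of $\mathcal E(\mathcal G)$. ∎

### 4.3 Learning the essential graph via RAS

**Algorithm 1:** $\mathrm{RAS}(S,A)$, for prefix node sets $S\subsetneq A$.

1. Compute the block graph $\mathcal M$.
2. For each nonadjacent pair of $\mathcal M$, compute one minimal separator $R$. Test $a\perp b\mid S\cup R$ for every block edge $ab$.
3. Go through all window tests one at a time. After each, perform a fresh random window test.
4. Orient the block edges along a perfect order of $\mathcal M$ that begins with $S$, and return them.

*Interrupt.* As soon as a test in step 2 or 3 reports independence, compute $T$ by Lemma 2 and return $\mathrm{RAS}(S,T)\cup\mathrm{RAS}(T,A)$.

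The final output is the essential graph of the DAG returned by $\mathrm{RAS}(\varnothing,V)$.

*Proof of Theorem 1.*

**Correctness.** By Lemma 2, every call receives prefix node sets, and every interrupt splits a block into two nonempty blocks. So there are fewer than $2p$ calls.

If a call reaches step 3, then $\prec$ is perfect by Lemma 3, and Section 4.2 applies. If $\mathcal M$ has a false edge, Lemma 5 shows that some window test is a witness. Hence a call that reaches step 4 has no false edge.

The blocks of these calls partition $V$. Each edge of $\mathcal G$ is a block edge of exactly one of them, namely the one containing its head. Applying Lemma 6(a) to the blocks in turn shows that the returned DAG is Markov equivalent to $\mathcal G$.

**Number of CI tests.** In one call, steps 1 and 2 and the computation of $T$ use $O(p^4)$ tests. If there is a false edge, step 3 uses $O(p^3\min\{\mu(\mathcal G),p^{s+3}\})$ tests in expectation, by Lemma 5. Otherwise it uses $O(p^42^s)$ tests, by Lemma 6(b). Summing over the calls gives the bound. The window tests are generated one at a time, so the work between consecutive tests is polynomial. ∎

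## 5 Lower bound

*Proof of Theorem 2.* By averaging over its random bits, we may assume that the algorithm is deterministic. Let $\sigma_j$ be the probability that a random test is a d-separation in $\mathcal F$, given that its conditioning set has size $j$. Then $\sigma(\mathcal F)$ is the average of $\sigma_0,\dots,\sigma_{n-2}$, so each $\sigma_j$ is at most $n\sigma(\mathcal F)$.

A fixed statement $X\perp Y\mid C$ implies $a\perp b\mid C$ for any fixed $a\in X$ and $b\in Y$. It therefore holds in a uniformly relabeled copy of $\mathcal F$ with probability at most $\sigma_{|C|}\le n\sigma(\mathcal F)$.

Run the algorithm with every test answered "dependent", and record its at most $q$ tests. If its output is the essential graph of a non-complete DAG, also record one d-separation of that DAG.

With probability at least $1-(q+1)n\sigma(\mathcal F)$, none of the recorded statements holds in the relabeled copy. In that event the algorithm follows the recorded run. Its output is then wrong, because a correct output would have contributed a true statement to the record. ∎

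*Proof of Theorem 3.* (a) The lower bound is trivial if all members with at most $p$ nodes are complete. Otherwise $\mathcal C$ contains a DAG $\mathcal F$ on at most $p$ nodes with $1/\sigma(\mathcal F)=\mu_{\mathcal C}(p)$, together with all its relabelings. Theorem 2 gives $Q_{\mathcal C}(p)+1\ge2\mu_{\mathcal C}(p)/(3p)$.

For the upper bound, run RAS, but end step 3 after $\lceil p^3\mu_{\mathcal C}(p)\ln(6p)\rceil$ random window tests. By Lemma 5, a call with a false edge reaches step 4 with probability at most $1/(6p)$. There are fewer than $2p$ calls, so the output is correct with probability at least $2/3$. The total number of tests is $O(p^5\mu_{\mathcal C}(p))$.

(b) Stop the given algorithm if it is about to exceed $3\tau$ tests. Markov's inequality gives $Q_{\mathcal C}(p)\le3\tau$, so $\mu_{\mathcal C}(p)=O(p(\tau+1))$ by (a).

Since the algorithm is always correct on all DAGs, Fact 3 gives $2^s-s-1\le\tau$ for each member with at most $p$ nodes. Hence $2^s=O(\tau+1)$. Substituting both bounds into Theorem 1 proves the claim. ∎

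## 6 Consequences for graph classes

Given a topological order of a non-complete DAG, call a node *deficient* if it has an earlier non-parent. The nodes before the first deficient node form a clique. The nodes after the last deficient node are adjacent to all other nodes.

### 6.1 The dichotomy

**Lemma 7.**

(a) *If $\mathcal G$ has no induced $t$-diamond, then $\mu(\mathcal G)\le p^{t+2}$.*

(b) *If a hereditary class $\mathcal C$ contains a $t$-diamond, then $Q_{\mathcal C}(p)\ge4^t-1$ for $p\ge2t+2$.*

*Proof.* (a) Let $\mathcal F$ be a non-complete induced subgraph, with a topological order. Let its first deficient node $b$ have $i$ parents, and let its last deficient node be followed by $o$ nodes.

Suppose that $i\ge t$ and $o\ge t$. Take $b$, an earlier non-parent of $b$, any $t$ parents of $b$, and the last $t$ nodes. These induce a $t$-diamond, a contradiction. So $i<t$ or $o<t$. Applying Lemma 1(b) to the corresponding node gives $1/\sigma(\mathcal F)\le p^3\cdot p^{t-1}$.

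(b) A $t$-diamond has $n=2t+2$ nodes and one nonadjacent pair. A separating set for this pair must contain the other $t$ nodes before $v_{t+2}$, and must avoid the last $t$ nodes. By Lemma 1(a),
$$1/\sigma\ \ge\ \binom n2(2t+1)\binom{2t}{t}\ \ge\ \binom n2 4^t.$$
Theorem 2 gives $Q_{\mathcal C}(p)+1\ge(n-1)4^t/3\ge4^t$. ∎

*Proof of Theorem 4.* The first case follows from Lemma 7(a) and Theorem 3(a). The second is trivial for $p\le3$. For $p\ge4$ it follows from Lemma 7(b) with $t=\lfloor p/2\rfloor-1$. ∎

### 6.2 Sparse skeletons

We now construct sparse graphs in which every independence is rare. Fix positive integers $t,g,d_1,\dots,d_g$. Take a forest with levels $L_0,\dots,L_g$. For $j\ge1$, each node of $L_j$ has $d_j$ neighbors in $L_{j-1}$, called its *forest parents*, and these sets partition $L_{j-1}$.

Add two sets $X,Y$ of $t$ nodes each, and nodes $z_1,\dots,z_g$. Make each of these $2t+g$ nodes adjacent to all other nodes. Let $\mathcal L$ be the DAG obtained by orienting all edges along the order
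$$X,\ L_0,\ z_1,\ L_1,\ \dots,\ z_g,\ L_g,\ Y.$$
Put $d_0=t$, and let $o_j$ be the number of nodes after $L_j$.

**Lemma 8.** $\displaystyle\ \frac1{\sigma(\mathcal L)}\ \ge\ \frac12\min_{0\le j\le g}\binom{d_j+o_j}{d_j}$.

*Proof.* Every nonadjacent pair has the form $a\in L_i$, $b\in L_j$ with $i\le j$. Suppose that $C$ d-separates them. The first node after $L_j$ is a common child of $a$ and $b$, and it is a parent of every later node. Hence $C$ avoids all $o_j$ nodes after $L_j$.

If $j=0$, then $C$ contains the $d_0$ common parents in $X$.

If $j\ge1$, then $z_j\in C$, because $z_j$ is a non-collider on the path $a,z_j,b$. Suppose that some forest parent $w$ of $b$ is outside $C$.

- If $i<j$, the path $a\to z_j\leftarrow w\to b$ is active, a contradiction.
- If $i=j$ and some forest parent $w'$ of $a$ is outside $C$, the path $a\leftarrow w'\to z_j\leftarrow w\to b$ is active, again a contradiction.

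So $C$ contains all forest parents of $b$, or else $i=j$ and $C$ contains all forest parents of $a$.

In every case, $C$ contains one of at most two specified sets of size $d_j$, and avoids a specified set of size $o_j$. Apply Lemma 1(a) for each pair. ∎

*Proof of Theorem 5.* For each listed parameter, the class is hereditary and its cliques have at most $k+2$ nodes. A $t$-diamond contains a clique on $2t+1$ nodes, so the class has no $(\lceil k/2\rceil+1)$-diamond. Lemma 7(a) gives $\mu_{\mathcal C}(p)\le p^{k/2+7/2}$. The upper bounds follow from Theorems 1 and 3(a).

For the lower bound, put
$$t=\lfloor(k-5)/2\rfloor,\qquad \ell=\lceil t\log_2p\rceil,\qquad m=\lfloor p/(4\ell^2)\rfloor.$$
Take $\mathcal L$ with $g=2$, $|L_2|=\ell$, $d_2=m$ and $d_1=\ell$. It has $\ell+\ell m+\ell^2m+2t+2$ nodes, which is at most $p$ for large $p$.

Deleting $2t+2$ nodes leaves a forest with three levels. So the treedepth is at most $2t+5\le k$, and the feedback vertex number is at most $2t+2$. The other listed parameters are at most the treedepth. Hence $\mathcal L\in\mathcal C$.

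The binomial coefficients in Lemma 8 for $j=0$ and $j=2$ are at least $\binom{m+t}{t}\ge(m/t)^t=p^{t-o(1)}$. The one for $j=1$ is at least $\binom{2\ell}{\ell}\ge2^\ell\ge p^t$. By Theorem 3(a), $Q_{\mathcal C}(p)\ge p^{t-1-o(1)}$. Since $t\ge k/2-3$, this proves the bound. ∎

### 6.3 Fixed-parameter tractability

**Lemma 9.** *Let $\mathcal F$ be a non-complete DAG on $n$ nodes, at most $h$ of which have more than $d$ parents. Then $1/\sigma(\mathcal F)\le n^32^{h+d}$.*

*Proof.* Fix a topological order. If $n\ge h+d+2$, then one of the last $h+1$ nodes has at most $d$ parents. It has at least $d+1$ predecessors, so it is deficient, and at most $h$ nodes follow it. If $n<h+d+2$, take any deficient node. In both cases Lemma 1(b) applies with $i+o\le h+d$. ∎

*Proof of Theorem 6.* The class is hereditary, so $\mu_{\mathcal C}(p)\le p^32^{h+d}$ by Lemma 9. Its cliques have at most $h+d+1$ nodes. Theorem 1 now gives the upper bound.

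The class contains every DAG on at most $h+d+1$ nodes. The lower bound follows from Lemma 7(b) with $t=\lfloor(h+d-1)/2\rfloor$ when $h+d\ge3$, and it is trivial otherwise. ∎

*Proof of Theorem 7.* Suppose that $\kappa(J_{r,m})\to\infty$. Given $k$, choose $m$ with $\kappa(J_{r,m})>k$. Let the skeleton of $\mathcal G$ have $\kappa\le k$. It has no subgraph isomorphic to $J_{r,m}$, so $s<r+m(m+1)$.

Let $\mathcal F$ be a non-complete induced subgraph of $\mathcal G$, with a topological order. If fewer than $r$ nodes follow its last deficient node, Lemma 1(b) gives $1/\sigma(\mathcal F)\le p^{r+2}$.

Otherwise its last $r$ nodes are adjacent to all others. The graph that remains after deleting them does not contain $m$ disjoint stars with $m$ leaves each. It therefore has fewer than $m$ nodes of degree at least $m(m+1)$, since leaves for $m$ such centers could be chosen greedily. So at most $r+m$ nodes of $\mathcal F$ have more than $m(m+1)$ parents, and Lemma 9 applies. In both cases,
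$$1/\sigma(\mathcal F)\le2^{r+m(m+2)}\,p^{r+2}.$$
Here $r$ does not depend on $k$. Theorems 1 and 3(a) give the required bounds on time and tests.

Conversely, suppose that no such $r$ exists. Since $\kappa(J_{r,m})$ is nondecreasing in $m$, for each $t$ there is a $k_t$ with $\kappa(J_{2t+1,m})\le k_t$ for all $m$. Take $\mathcal L$ with $g=1$ and $|L_1|=d_1=m$. Its skeleton is $J_{2t+1,m}$, which has $p=m^2+m+2t+1$ nodes.

Lemma 8 gives $1/\sigma(\mathcal L)\ge\frac12(m/t)^t$. By Theorem 3(a), for fixed $t$ and growing $m$, the class with $\kappa\le k_t$ needs $\Omega(p^{t/2-1})$ tests. As $t$ is arbitrary, no single exponent $c$ works for all $k$. ∎

## 7 Discussion

On a hereditary class, learning the whole essential graph costs the same, up to a fixed polynomial factor, as finding one independence by random guessing in the hardest member. One algorithm is near-optimal on all such classes at once. An always-correct algorithm tailored to a hereditary assumption can therefore save at most a fixed polynomial factor in its worst-case number of tests.

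**Limitations and future work.** We have not optimized the polynomial overhead, and specialized algorithms have better bounds when the in-degree or clique size is small. We have not evaluated RAS empirically. Our optimality statement concerns worst cases over hereditary classes, and we do not claim that RAS is optimal on each individual graph.

The analysis assumes exact tests and faithfulness. RAS conditions on large sets, so a finite-sample theory should charge each test for its statistical difficulty. It would be valuable to know whether a characterization like Theorem 3 holds under such costs, and what should replace rarity when there are latent variables.

## References

- Andersson, S. A., Madigan, D., and Perlman, M. D. (1997). A characterization of Markov equivalence classes for acyclic digraphs. *Annals of Statistics* 25.
- Cai, L., Chan, S. M., and Chan, S. O. (2006). Random separation: a new method for solving fixed-cardinality optimization problems. *IWPEC*.
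- Claassen, T., and Heskes, T. (2011). A logical characterization of constraint-based causal discovery. *UAI*.
- Franquesa Monés, M., Zhang, J., and Uhler, C. (2026). On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844.
- Fulkerson, D. R., and Gross, O. A. (1965). Incidence matrices and interval graphs. *Pacific Journal of Mathematics* 15.
- Haeupler, B., Wajc, D., and Zuzic, G. (2021). Universally-optimal distributed algorithms for known topologies. *STOC*.
- Korhonen, T., Fomin, F. V., and Parviainen, P. (2024). Structural perspective on constraint-based learning of Markov networks. arXiv:2403.08562.
- Lauritzen, S. L. (1996). *Graphical Models*. Oxford University Press.
- Meek, C. (1995). Causal inference and causal explanation with background knowledge. *UAI*.
- Mokhtarian, E., Akbari, S., Ghassami, A., and Kiyavash, N. (2021). A recursive Markov boundary-based approach to causal structure learning. arXiv:2010.04992.
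- Mokhtarian, E., Akbari, S., Jamshidi, F., Etesami, J., and Kiyavash, N. (2022). Learning Bayesian networks in the presence of structural side information. *AAAI*.
- Mokhtarian, E., Elahi, S., Akbari, S., and Kiyavash, N. (2025). Recursive causal discovery. *JMLR*; arXiv:2403.09300.
- Shiragur, K., Zhang, J., and Uhler, C. (2024). Causal discovery with fewer conditional independence tests. arXiv:2406.01823.
- Spirtes, P., Glymour, C., and Scheines, R. (2000). *Causation, Prediction, and Search*, 2nd edition. MIT Press.
- Tarjan, R. E., and Yannakakis, M. (1984). Simple linear-time algorithms to test chordality of graphs, test acyclicity of hypergraphs, and selectively reduce acyclic hypergraphs. *SIAM Journal on Computing* 13.
- Tian, J., Paz, A., and Pearl, J. (1998). Finding minimal d-separators. Technical report, UCLA.
- Verma, T., and Pearl, J. (1990). Equivalence and synthesis of causal models. *UAI*.
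- Xie, X., and Geng, Z. (2008). A recursive method for structural learning of directed acyclic graphs. *JMLR* 9.
- Zhang, J., Shiragur, K., and Uhler, C. (2024). Membership testing in Markov equivalence classes via independence query oracles. arXiv:2403.05759.
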